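# How much separation does moment selection need? Pointwise oracle efficiency in GMM with many moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle results for moment selection with many candidates assume that the invalid moments are not too close to being valid. This paper determines how far that assumption can be weakened. We consider i.i.d. data, a conservative set of moments that identifies the parameter, and an infinite list of smooth candidate moments satisfying eigenvalue and moment bounds. All limits are taken at a fixed distribution. A condition on the set of permitted slackness vectors, called piecewise separation, is sufficient for consistent selection, for oracle efficiency, and for valid confidence intervals of oracle length. It is also necessary for each of the three, provided that the slackness vectors are square summable, the set is closed under rescaling and enlarging violations, and no candidate is redundant by construction. When only the identities of the invalid moments are restricted, the condition becomes combinatorial. For countably many patterns it is Angluin's criterion for learning a language from positive examples. Finally, with no restriction on the slackness vector, a soft-thresholded estimator is asymptotically normal with at most $1+\epsilon$ times the oracle variance, for any chosen $\epsilon>0$.

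*JEL classification:* C12, C13, C36

*Keywords:* GMM; Many moments; Moment selection; Oracle properties; Separation conditions

## 1. Introduction

A researcher using the generalized method of moments (GMM) often trusts a few moment conditions and has doubts about many others. The aim of moment selection is to estimate the parameter as precisely as an oracle who knows which doubtful moments hold. Cheng and Liao (2015) attain this aim with a growing number of candidates. They require the smallest violation among the invalid moments to exceed the sampling error by a diverging factor. With a fixed number of candidates, such a requirement holds automatically at every fixed distribution. With a growing number it is a real restriction, and it concerns violations too small to be seen in the data. It is therefore important to know which assumptions on the invalid moments make the oracle attainable.

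This paper gives a necessary and sufficient condition. We describe an assumption by the set $\mathcal M$ of slackness vectors that it permits. We call $\mathcal M$ *piecewise separated* if it splits into countably many pieces such that, within a piece, a violation cannot shrink to zero along a sequence that converges to a member of $\mathcal M$. The main result, Theorem 3.2, shows that four statements are equivalent:

1. Some estimator is as efficient as the oracle at every permitted distribution.
2. Some confidence interval has nominal coverage and oracle length at every permitted distribution.
3. Some selection rule is consistent at every permitted distribution.
4. The set $\mathcal M$ is piecewise separated.

Sufficiency holds for every $\mathcal M$. Necessity holds for sets of square-summable vectors that are closed under rescaling and enlarging violations, in models where all candidates can be valid and none is redundant by construction. These sets include those defined by lower bounds on the violations up to a constant, by sparsity, by ordering, and by signs. The theorem covers estimators of every kind. In particular, averaging and shrinkage cannot reach the oracle in a class where selection cannot.

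If the assumption restricts only which moments may be invalid, Theorem 3.3 reduces the condition to a combinatorial one. Its consequences differ from what a count of invalid moments would suggest. An unknown finite number of invalid moments can be handled, but a bound on their number that diverges, however slowly, cannot. Infinitely many invalid moments, with arbitrarily small violations, can be handled if they form a tail of the list.

When the condition fails, the relevance of the moments provides a remedy. Theorem 5.1 gives an estimator that discards moments whose efficient weight is below a threshold that does not vanish. With no restriction on the slackness vector, it is asymptotically normal with at most $1+\epsilon$ times the oracle variance. It excludes all invalid and all redundant moments with probability approaching one, even if both groups are infinite.

Throughout, the observations are i.i.d., the moments are smooth, and eigenvalue and moment bounds are imposed. Cheng and Liao (2015) also allow dependent data and non-smooth moments, which we do not treat. Our results are pointwise in the distribution and do not provide uniformly valid inference.

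The paper belongs to the literature on consistent selection of valid moments. Andrews (1999) and Liao (2013) treat a fixed number of candidates. Cheng and Liao (2015), Caner et al. (2018) and Chang et al. (2023) allow the number to grow, under lower bounds on the violations. On redundancy, see Breusch et al. (1999) and Hall et al. (2007). The familiar negative results concern worst-case performance, with a least favorable distribution that changes with the sample size (Leeb and Pötscher, 2008; Wainwright, 2009; Armstrong and Kolesár, 2021). They apply even where the oracle property holds, so they do not determine when it holds. To our knowledge, no necessary and sufficient condition for it has been given in this setting.

Our arguments draw on several other sources. Topological criteria for consistent tests are developed by Dembo and Peres (1994) and Boeken et al. (2026), following the example of Cover (1973). Putter and van Zwet (1996) use Baire's theorem to pass from pointwise to locally uniform convergence. Ritov and Bickel (1990) show that semiparametric bounds can be unattainable, and Vovk (2009) limits the size of sets of superefficiency. Our condition is a form of the piecewise continuity of Jayne and Rogers (1982). Its combinatorial version extends the tell-tale condition of Angluin (1980) for the learning model of Gold (1967), and its proof parallels the locking argument of Blum and Blum (1975). We also adapt the uniqueness argument for locally minimax estimators of Hájek (1972), using the method of Blyth (1951).

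Section 2 sets out the model and the separation condition. Section 3 contains the main results, and Section 4 verifies their assumptions in a linear instrumental variable (IV) model. Section 5 shows how to choose a penalty when separation is not assumed. Section 6 concludes. Proofs are in the Appendix.

We write $[k]=\{1,\dots,k\}$. The symbol $\|\cdot\|$ denotes the Euclidean, $\ell^2$ or operator norm, and finite vectors and matrices are padded with zeros when needed. For a sequence $b$, $\operatorname{supp}b$ is the set of its nonzero coordinates and $b_{>J}$ is its part beyond coordinate $J$. The standard normal density and distribution function are $\phi$ and $\Phi$. We fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$. The abbreviation w.p.a.1 means with probability approaching one.

## 2. Moment selection under restrictions on the invalid moments

### 2.1. Valid, relevant and redundant moments

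The observations $Z_1,\dots,Z_n$ are i.i.d. with law $P$ on a compact metric space. This covers any countable collection of real variables, viewed as a point of $[-\infty,\infty]^{\mathbb N}$. The parameter space $\Theta\subset\mathbb R^{d_\theta}$ is compact and convex.

The moment functions $g_\ell(Z,\theta)$ are measurable in $Z$ and twice continuously differentiable in $\theta$. They are indexed by a finite conservative set $S$ and by the candidates $D=\{1,2,\dots\}$. Let $g$ stack them, let $m_P(\theta)=\mathbb E_P\,g(Z,\theta)$, and let $\partial$ denote differentiation in $\theta$.

**Assumption 2.1.** There is a constant $C$, which may depend on $P$, such that:

(i) $m_{P,S}(\theta)=0$ has a unique solution $\theta_P$, which is interior to $\Theta$, and $\partial m_{P,S}(\theta_P)$ has full column rank;

(ii) $\mathbb E_P\sup_\theta(\|\partial g_\ell\|^2+\|\partial^2g_\ell\|^2)\le C$ for every $\ell$;

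(iii) for every finitely supported unit vector $a$ and every $\theta$,
$$\mathbb E_P|a'(g(Z,\theta)-m_P(\theta))|^4+\mathbb E_P\|\partial\, a'g(Z,\theta)\|^2+\mathbb E_P\|\partial^2 a'g(Z,\theta)\|^2\le C,$$
and $\operatorname{Var}_P(a'g(Z,\theta_P))\ge C^{-1}$.

Part (i) is identification by the conservative moments. Parts (ii) and (iii) are envelope and eigenvalue conditions of the type used by Cheng and Liao (2015), with a fourth-moment bound imposed on linear combinations. Let $\mathcal P$ be the set of distributions that satisfy Assumption 2.1.

For $P\in\mathcal P$, put $\Gamma=\partial m_P(\theta_P)$ and $\Omega=\operatorname{Var}_P\,g(Z,\theta_P)$. The columns of $\Gamma$ lie in $\ell^2$, and $\Omega$ is bounded and invertible on $\ell^2$. The slackness vector and the set of valid candidates are
$$\beta(P)=m_{P,D}(\theta_P),\qquad A=\{\ell\in D:\beta_\ell(P)=0\}.$$

The target is $\tau_P=c'\theta_P$ for a fixed $c\ne0$. For $T\subset D$, let the subscript $S+T$ select the moments in $S\cup T$. The efficient GMM weights and variance for these moments are
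$$w_T=\Omega_{S+T}^{-1}\Gamma_{S+T}V_Tc,\qquad \sigma_T^2=c'V_Tc,\qquad V_T=(\Gamma_{S+T}'\Omega_{S+T}^{-1}\Gamma_{S+T})^{-1}.\tag{2.1}$$
Every $w$ supported on $S\cup T$ with $\Gamma'w=c$ satisfies
$$w'\Omega w=\sigma_T^2+(w-w_T)'\Omega(w-w_T).\tag{2.2}$$

The oracle uses $T=A$, and we write $w_*$, $\sigma_*$ and $V_*$ for this case. A valid candidate $\ell$ is *relevant* if $w_{*,\ell}\neq0$ and *redundant* otherwise. By (2.2), it is relevant exactly when dropping it raises the oracle variance. Relevance is thus measured against all other valid moments, rather than against $S$ alone.

### 2.2. Separation conditions and heuristic arguments

For $\mathcal M\subset\mathbb R^{\mathbb N}$, let $\mathcal P(\mathcal M)=\{P\in\mathcal P:\beta(P)\in\mathcal M\}$. The researcher knows $\mathcal M$.

**Definition 2.1.** The set $\mathcal M$ is *piecewise separated* if it is the union of sets $\mathcal M_1,\mathcal M_2,\dots$ with the following property. If a sequence $b^j$ from a single $\mathcal M_i$ converges coordinatewise to $b\in\mathcal M$, and $b_\ell=0$, then $b^j_\ell=0$ for all large $j$.

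The limit $b$ need not belong to the same piece. The basic example is a *floor*. Given positive numbers $\underline b_\ell$, let
$$\mathcal M=\bigcup_i\mathcal M_i,\qquad \mathcal M_i=\{b:|b_\ell|\ge\underline b_\ell/i\text{ for all }\ell\in\operatorname{supp}b\}.\tag{2.3}$$
This set is piecewise separated, and so is each of its subsets. For a fixed list of moments and given rates, the separation condition of Cheng and Liao (2015) defines such a subset.

The following heuristic explains why the definition matters. To match the oracle, an estimator must eventually use every valid and relevant moment. It then also uses that moment at distributions where the violation is just below the level it reacts to, and there it incurs a bias of many standard errors. For one moment, this happens at different distributions for different sample sizes, and no fixed distribution is harmed in the limit. With infinitely many moments, a single distribution can present a new violation of this kind again and again. Piecewise separation prevents this, because once the piece has been identified, validity can be deduced from approximate knowledge of $\beta$.

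### 2.3. Preliminary estimators

Fix $k_n\to\infty$ with $k_n^2/n\to0$. A sample of size $n$ uses the moments in $S\cup[k_n]$, whose sample mean is $\bar g(\theta)$. Let $\dot\theta$ minimize $\|\bar g_S(\theta)\|$ over $\Theta$. Put $\dot\beta_\ell=\bar g_\ell(\dot\theta)$ and $\dot\Gamma=\partial\bar g(\dot\theta)$, and let $\dot\Omega$ be the sample covariance matrix of $g(Z_i,\dot\theta)$.

For $T\subset[k_n]$, let $\dot w_T$ be the sample version of (2.1), defined arbitrarily if an inverse does not exist. Given weights $\hat w$, we use the one-step estimator and variance estimator
$$\hat\tau_n=c'\dot\theta-\hat w'\bar g(\dot\theta),\qquad \hat\sigma_n^2=\hat w'\dot\Omega\hat w.\tag{2.4}$$

## 3. Asymptotic theory

### 3.1. Consistent selection and oracle efficiency

A selection rule $\hat A_n\subset D$ is *consistent* at $P$ if
$$\Pr(\hat A_n\subset A)\to1\quad\text{and}\quad\Pr(\ell\in\hat A_n)\to1\text{ for each }\ell\in A.$$
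The first requirement excludes all invalid moments simultaneously.

Suppose that $\mathcal M$ is piecewise separated. Form the box
$$\mathcal N_n=\{b:|b_\ell-\dot\beta_\ell|<n^{-1/4}\text{ for all }\ell\le k_n\},$$
and let $\hat\imath$ be the first index for which $\mathcal M_i$ meets $\mathcal N_n$. Select
$$\hat A_n=\{\ell\le k_n:b_\ell=0\text{ for every }b\in\mathcal M_{\hat\imath}\cap\mathcal N_n\},\tag{3.1}$$
with $\hat A_n=\emptyset$ if there is no such index.

Any selection rule yields an estimator as follows. Apply the rule to the first $n_1=\lceil\sqrt n\rceil$ observations, and intersect the result with $[k_{n_1}]$ to obtain a set $T$. Compute $\hat w=\dot w_T$ from these observations. Then evaluate (2.4) on the remaining ones.

**Theorem 3.1.** *(a) If $\mathcal M\subset\mathbb R^{\mathbb N}$ is piecewise separated, the rule (3.1) is consistent at every $P\in\mathcal P(\mathcal M)$.*

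*(b) If a rule is consistent at $P\in\mathcal P$, the resulting estimator satisfies $\hat\sigma_n\to_p\sigma_*$ and*
$$\sqrt n(\hat\tau_n-\tau_P)=-n^{-1/2}\sum_{i=1}^nw_*'g(Z_i,\theta_P)+o_p(1)\to_dN(0,\sigma_*^2).\tag{3.2}$$

**Remark 3.1.** Applying (3.2) to each coordinate of $\theta$ gives a joint normal limit with variance $V_*$. No lower bound on the information in a relevant moment is needed, and infinitely many moments may be redundant.

### 3.2. Necessity

**Definition 3.1.** A set $\mathcal M\subset\ell^2$ is *upward closed* if $(t_\ell b_\ell)_\ell\in\mathcal M$ whenever $b\in\mathcal M$, $\inf_\ell t_\ell>0$ and $(t_\ell b_\ell)_\ell\in\ell^2$.

This describes assumptions that do not depend on a common unit of measurement and that continue to hold when existing violations become larger. Within $\ell^2$, it covers the floors (2.3), every restriction on the support or signs of $\beta$, and all unions and intersections of these. Square summability is automatic in the IV model of Section 4.

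**Assumption 3.1.** There is $P_0\in\mathcal P$ with $\beta(P_0)=0$ and the following property. Let $P\in\mathcal P$ have a positive continuous density with respect to $P_0$, let $\ell$ be valid under $P$, and let $\eta>0$. Then $\ell$ is relevant under some $Q\in\mathcal P$ such that $\beta(Q)=\beta(P)$, $dQ/dP$ is continuous, and $|dQ/dP-1|\le\eta$.

Assumption 3.1 permits redundant moments. It excludes only moments whose redundancy survives every small change in the distribution, since an estimator could ignore these at no cost.

**Theorem 3.2.** *Suppose Assumption 3.1 holds and $\mathcal M\subset\ell^2$ is upward closed. The following statements are equivalent.*

*(a) There is an estimator such that, at every $P\in\mathcal P(\mathcal M)$, $\sqrt n(\hat\tau_n-\tau_P)$ has a centered normal limit with variance at most $\sigma_*^2(P)$.*

*(b) There is an interval $I_n$ such that, at every $P\in\mathcal P(\mathcal M)$,*
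$$\liminf_n\Pr(\tau_P\in I_n)\ge1-\alpha\quad\text{and}\quad\sqrt n\,\operatorname{length}(I_n)\le2z\sigma_*(P)+o_p(1).$$

*(c) There is a selection rule that is consistent at every $P\in\mathcal P(\mathcal M)$.*

*(d) $\mathcal M$ is piecewise separated.*

**Remark 3.2.** The procedures in (a)–(c) may be randomized and may use any number of moments. They need not be regular or asymptotically linear. The proof of (d) uses only distributions whose density with respect to $P_0$ is uniformly close to one, so the obstruction is not caused by heavy tails or weak identification.

**Remark 3.3.** Statement (b) concerns one confidence level and one linear combination of the parameters. Yet it implies (c), and hence oracle efficiency for the whole parameter vector.

**Remark 3.4.** The requirement that a procedure work at every permitted distribution is essential. Given any prior on $\beta$, choose $\underline b_\ell$ so that $\Pr(0<|\beta_\ell|<\underline b_\ell)\le2^{-\ell}$. By the Borel–Cantelli lemma, the set (2.3) has prior probability one. The oracle is therefore attainable almost surely, by a procedure that depends on the prior.

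### 3.3. Restrictions on the pattern of invalid moments

Economic arguments often say which moments may fail without saying by how much. For a family $\mathcal B$ of subsets of $D$, let
$$\mathcal M_{\mathcal B}=\{b\in\ell^2:\operatorname{supp}b\in\mathcal B\}.$$
This set is upward closed. We give the subsets of $D$ the compact topology in which $B_j\to B$ means pointwise convergence of the indicators.

**Theorem 3.3.** *The set $\mathcal M_{\mathcal B}$ is piecewise separated if and only if there are countably many compact families $\mathcal K_i$ and finite sets $F_i$ such that:*

*(i) $\mathcal B\subset\bigcup_i\mathcal K_i$, and every member of $\mathcal K_i$ contains $F_i$;*

*(ii) no $B\in\mathcal B$ and $L\in\mathcal K_i$ satisfy $F_i\subset B\subsetneq L$.*

*In particular, it is necessary that every $L\in\mathcal B$ have a* tell-tale*, that is, a finite $F\subset L$ such that no $B\in\mathcal B$ satisfies $F\subset B\subsetneq L$. If $\mathcal B$ is countable, this is also sufficient.*

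The last condition is that of Angluin (1980). The connection arises because the data eventually reveal each invalid moment but, by themselves, never certify a valid one. Table 3.1 lists consequences of Theorems 3.2 and 3.3.

**Table 3.1.** Attainability of the oracle over $\mathcal P(\mathcal M_{\mathcal B})$ under Assumption 3.1.

| Permitted sets of invalid moments | Attainable | Reason |
|---|---|---|
| All finite sets | Yes | Each set is its own tell-tale. |
| At most $s_k$ of the first $k$, for all $k$, where $s_k\uparrow\infty$ | No | An infinite set and all its finite subsets are permitted. |
| $\{1,\dots,q\}$ with $0\le q<\infty$ | Yes | All sets are finite. |
| $\{1,\dots,q\}$ with $0\le q\le\infty$ | No | The set $D$ has no tell-tale. |
| $\{q+1,q+2,\dots\}$ with $0\le q\le\infty$ | Yes | Take $F=\{q+1\}$, or $F=\emptyset$ if $q=\infty$. |
| Exactly one in each pair $\{2j-1,2j\}$ | Yes | Take $\mathcal K_1=\mathcal B$ and $F_1=\emptyset$. |
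| At most one in each pair | No | As in the second row. |

**Remark 3.5.** The third row is the pattern for lagged instruments when the error is a moving average of unknown finite order. The fourth adds the single possibility that no lag is valid. The oracle then uses only the conservative moments, which is easy to imitate if that case is known to hold. No procedure matches the oracle both in that case and for all finite orders.

**Remark 3.6.** The fifth and sixth rows show that no floor is necessary when the pattern is suitably restricted. Conversely, suppose that the pattern is unrestricted and a floor is imposed only on some of the candidates. The resulting subset of $\ell^2$ is piecewise separated exactly when only finitely many candidates lack a floor. In that case it lies in a set of the form (2.3). Otherwise it contains $\mathcal M_{\mathcal B}$, where $\mathcal B$ consists of all subsets of an infinite set.

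## 4. Example: a linear IV model

Let $Z=(Y,X,\zeta)$, where $Y$ and $X$ are scalars and $\zeta=(\zeta_\ell)_{\ell\in S\cup D}$ collects the instruments. Take $c=1$ and
$$g_\ell(Z,\theta)=(Y-X\theta)\zeta_\ell.$$

**Condition 4.1.** (i) $\mathbb E[(Y-X\theta_P)\zeta_S]=0$ for an interior $\theta_P$, and $\mathbb E[X\zeta_S]\ne0$.

(ii) $\mathbb E[Y^4+X^4\mid\zeta]\le C$ and $\operatorname{Var}(Y-X\theta_P\mid\zeta)\ge C^{-1}$.

(iii) $\mathbb E(a'\zeta)^2\ge C^{-1}$ and $\mathbb E(a'\zeta)^4\le C$ for every finitely supported unit vector $a$.

**Lemma 4.1.** *(a) Condition 4.1 implies $P\in\mathcal P$ and $\beta(P)\in\ell^2$.*

*(b) Suppose $P_0$ satisfies Condition 4.1, all instruments are valid under $P_0$, and $(Y,X)$ has a Lebesgue density given $\zeta$. Then Assumption 3.1 holds.*

Independent standard normal instruments and nondegenerate normal errors provide such a $P_0$. Theorem 3.2 and Table 3.1 therefore apply to the linear IV model. Part (a) also shows that infinitely many invalid instruments cannot all have violations bounded away from zero. Arbitrarily small violations are unavoidable whenever there are infinitely many of them.

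## 5. Selection of the penalty without separation

Under Assumption 3.1, the second row of Table 3.1 shows that no estimator is oracle efficient on all of $\mathcal P$. This section shows that the loss can be made arbitrarily small. We follow Cheng and Liao (2015) in using both validity and information to select moments, but we keep the information threshold away from zero. Penalties on GMM weights are also used by Armstrong and Kolesár (2021), to control bias under a known bound on the violations.

Fix $\epsilon>0$. First, screen for validity on the full sample:
$$\tilde A=\{\ell\le k_n:|\dot\beta_\ell|\le n^{-1/4}\},\qquad\tilde w=\dot w_{\tilde A},\qquad\tilde\sigma^2=\tilde w'\dot\Omega\tilde w.$$
The set $\tilde A$ may contain invalid moments at every sample size.

For $r\in\ell^2(D)$, let $Hr$ have $D$-part $r$ and $S$-part $-\Gamma_S(\Gamma_S'\Gamma_S)^{-1}\Gamma_D'r$. Then $\Gamma'Hr=0$. Let $\dot H$ be the sample version of $H$, and put $\dot\kappa=\|\dot H'\dot\Omega\dot H\|$. Define the penalty $\hat t$ as the positive solution of
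$$\dot\kappa\Big\{t^2+\sum_{\ell\le k_n}\min(\tilde w_\ell^2,t^2)\Big\}=\epsilon\tilde\sigma^2.\tag{5.1}$$
Finally, use (2.4) on the full sample with
$$\hat w=\tilde w-\dot H\hat r,\qquad\hat r_\ell=\operatorname{sgn}(\tilde w_\ell)\min(|\tilde w_\ell|,\hat t).\tag{5.2}$$
The candidate weights $\hat w_D$ solve the LASSO problem $\min_v\frac12\|v-\tilde w_D\|^2+\hat t\sum_\ell|v_\ell|$.

**Theorem 5.1.** *For every $P\in\mathcal P$, the estimator defined by (5.1)–(5.2) satisfies*
$$\sqrt n(\hat\tau_n-\tau_P)\to_dN(0,\sigma_\epsilon^2),\qquad\hat\sigma_n\to_p\sigma_\epsilon,\qquad\sigma_*^2\le\sigma_\epsilon^2\le(1+\epsilon)\sigma_*^2.$$
*Moreover, w.p.a.1, every candidate with $\hat w_\ell\neq0$ is valid and relevant.*

**Remark 5.1.** In the setting of Theorem 3.2, every variance ratio above one is thus attainable, and the ratio one is attainable exactly when $\mathcal M$ is piecewise separated. Outside that case, no choice of $\epsilon_n\to0$ recovers the oracle.

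**Remark 5.2.** Weakly relevant moments are usually excluded to reduce higher-order bias. Here their exclusion secures first-order validity. Only finitely many weights exceed a fixed threshold, and the validity of finitely many moments can always be learned.

## 6. Conclusion

For smooth moments with i.i.d. data and the bounds in Assumption 2.1, piecewise separation makes the oracle attainable at every permitted distribution. For upward closed restrictions in $\ell^2$, and under Assumption 3.1, no weaker condition suffices for efficient estimation, for confidence intervals of oracle length, or for consistent selection. Without any separation, a fixed information threshold delivers a normal limit at an arbitrarily small cost in variance. We have not characterized restrictions that are not upward closed, nor lists of moments with unbounded eigenvalues, such as instruments with a factor structure.

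## Appendix

The letter $K$ denotes a finite constant whose value may change from line to line. Write $G_P(\theta)=g(Z,\theta)-m_P(\theta)$, $\Gamma_P(\theta)=\partial m_P(\theta)$ and $\Omega_P(\theta)=\operatorname{Var}_Pg(Z,\theta)$.

By Assumption 2.1(iii), $a'G_P(\theta)$ is defined in $L^4(P)$ for all $a\in\ell^2$. The same assumption shows that $m_P(\theta)-m_P(\theta_P)$ is differentiable in $\ell^2$. It also shows that $\Gamma_P(\theta)$, $\Omega_P(\theta)$ and the operator $a\mapsto a'G_P(\theta)\in L^2(P)$ are Lipschitz in $\theta$.

## Appendix A. Proofs of the results in Section 3

### A.1. Sufficiency

**Lemma A.1.** *Let $P\in\mathcal P$ and $\bar\Gamma=\int_0^1\partial\bar g(\theta_P+s(\dot\theta-\theta_P))\,ds$. Then $\dot\theta-\theta_P=O_p(n^{-1/2})$ and, on the coordinates $S\cup[k_n]$,*
$$\|\dot\beta-\beta\|+\|\dot\Gamma-\Gamma\|+\|\bar\Gamma-\Gamma\|=O_p(\sqrt{k_n/n}),\qquad\|\dot\Omega-\Omega\|=o_p(1).$$

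**Proof.** The rate for $\dot\theta$ is the standard one for a fixed set of smooth moments (Newey and McFadden, 1994).

At $\theta_P$, each entry of the sample mean, Jacobian and covariance matrix has mean squared error at most $K/n$. The total errors are therefore $O_p(\sqrt{k_n/n})$ for the mean and Jacobian, and $O_p(k_n/\sqrt n)$ for the covariance matrix.

Now move $\theta$ from $\theta_P$ by at most $\|\dot\theta-\theta_P\|$. By the mean value theorem, the sample mean, the sample Jacobian and the sample standard deviation of any $a'g$ with $\|a\|=1$ change by at most
$$K\|\dot\theta-\theta_P\|\Big\{n^{-1}\sum_i\sum_{\ell\in S\cup[k_n]}\sup_\theta\big(\|\partial g_\ell(Z_i,\theta)\|^2+\|\partial^2g_\ell(Z_i,\theta)\|^2\big)\Big\}^{1/2}.$$
This is $O_p(\sqrt{k_n/n})$ by Assumption 2.1(ii). ∎

**Lemma A.2.** *Let $P\in\mathcal P$, and let $T_n\subset[k_n]$ be random sets with $\Pr(\ell\in T_n)\to1\{\ell\in A\}$ for each $\ell$. Then $\|\dot w_{T_n}-w_*\|\to_p0$.*

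**Proof.** Let $\Pi_n$ and $\Pi$ be the coordinate projections on $S\cup T_n$ and $S\cup A$. Dominated convergence gives $\mathbb E\|(\Pi_n-\Pi)x\|^2\to0$ for each $x\in\ell^2$.

Put $U=\Omega_{S+A}^{-1}\Gamma_{S+A}$ and $U_n=\dot\Omega_{S+T_n}^{-1}\dot\Gamma_{S+T_n}$. By Lemma A.1,
$$\dot\Omega_{S+T_n}(U_n-\Pi_nU)=\Pi_n(\dot\Gamma-\dot\Omega\Pi_nU)=\Pi(\Gamma-\Omega U)+o_p(1)=o_p(1).$$
Since $\|\dot\Omega_{S+T_n}^{-1}\|\le2C$ w.p.a.1, we have $U_n\to_pU$. Hence $\dot w_{T_n}=U_n(\dot\Gamma'U_n)^{-1}c\to_pw_*$. ∎

**Proof of Theorem 3.1.** (a) By Lemma A.1 and $k_n=o(\sqrt n)$, the open box $\mathcal N_n$ contains $\beta$ w.p.a.1. It also lies w.p.a.1 in any given neighborhood of $\beta$ in the product topology.

Let $i_*$ be the first index for which $\beta$ is in the closure of $\mathcal M_i$. Some neighborhood of $\beta$ misses all earlier pieces, so $\hat\imath=i_*$ w.p.a.1. When also $\beta\in\mathcal N_n$, the point $\beta$ is in the closure of $\mathcal M_{i_*}\cap\mathcal N_n$, and thus $\hat A_n\subset A$.

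If $\ell\in A$, Definition 2.1 gives a neighborhood of $\beta$ in which every member of $\mathcal M_{i_*}$ vanishes at $\ell$. Hence $\ell\in\hat A_n$ w.p.a.1. The rule is measurable, because the event that $\mathcal N_n$ meets a given set is open in $\dot\beta$.

(b) Lemma A.2, applied to the first subsample, gives $\hat w\to_pw_*$. On the second subsample,
$$\hat\tau_n-\tau_P=-\hat w'\bar g(\theta_P)+(c-\bar\Gamma'\hat w)'(\dot\theta-\theta_P).\tag{A.1}$$
The last term is $o_p(n^{-1/2})$ by Lemma A.1 and $\Gamma'w_*=c$.

Condition on the first subsample and suppose that only valid moments were selected. Then $\sqrt{n-n_1}\,(\hat w-w_*)'\bar g(\theta_P)$ has mean zero and variance at most $K\|\hat w-w_*\|^2$. Here $w_*'\bar g$ denotes the sample mean of $w_*'g$. Since $n_1/n\to0$, (3.2) follows. Lemma A.1 also gives $\hat\sigma_n^2\to_pw_*'\Omega w_*=\sigma_*^2$. ∎

### A.2. Perturbations of the distribution

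For distributions with continuous densities relative to $P_0$, let $d(P,Q)$ be the supremum distance between the densities on the support of $P_0$. For $\delta_0\in(0,1/2]$, let $\mathcal X$ consist of those $P$ with $d(P,P_0)<\delta_0$ for which $m_{P,S}$ has a zero in $\Theta$.

**Lemma A.3.** *For small $\delta_0$, all $P\in\mathcal X$ satisfy Assumption 2.1 with a common constant. The maps from $P$ to $\theta_P$, $\beta(P)\in\ell^2$, $\Gamma$ and $\Omega$ are Lipschitz on $\mathcal X$. The space $\mathcal X$ is separable and completely metrizable.*

**Proof.** The upper bounds in Assumption 2.1 carry over because the densities are bounded. The Cauchy–Schwarz inequality gives
$$|\mathbb E_P\varphi-\mathbb E_Q\varphi|\le d(P,Q)\operatorname{Var}_{P_0}(\varphi)^{1/2}.$$
Apply this to $a'g$, $\partial a'g$ and $(a'G_{P_0}(\theta))^2$. It follows that $m_P(\theta)$, $\Gamma_P(\theta)$ and $\Omega_P(\theta)$ are Lipschitz in $P$, uniformly in $\theta$.

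Assumption 2.1(i) and compactness give $\|m_{P_0,S}(\theta)\|\ge\gamma\|\theta-\theta_{P_0}\|$ for some $\gamma>0$. Any zero $\theta'$ of $m_{P,S}$ is therefore within $K\delta_0$ of $\theta_{P_0}$. For small $\delta_0$, it is interior, $\Omega_P(\theta')$ is bounded below, and the singular values of $\partial m_{P,S}(\theta')$ exceed $3\gamma/4$.

Taylor's theorem now gives $\|m_{P,S}(\theta)\|\ge(\gamma/2)\|\theta-\theta'\|$ on a ball of fixed radius around $\theta'$. Outside that ball, the same bound follows for small $\delta_0$ from uniform closeness to $m_{P_0,S}$. Hence the zero is unique, and $\|\theta_Q-\theta_P\|\le K\|m_{P,S}(\theta_Q)\|\le Kd(P,Q)$. The other Lipschitz claims follow.

Since $\Theta$ is compact, having a zero is a closed condition. Thus $\mathcal X$ is a relatively open part of a closed subset of a separable Banach space. ∎

Fix such a $\delta_0$. In the rest of this section, $K$ is uniform over $\mathcal X$.

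**Lemma A.4.** *Let $P\in\mathcal P$ and $G=G_P(\theta)$, where $\Omega_P(\theta)\ge(2C)^{-1}I$. There are $e_*>0$ and $K$, depending only on $C$, with the following property. If $\psi$ has mean zero and $e=\|\psi\|_{L^4(P)}\le e_*$, there is a continuous $f$ with mean zero such that*
$$\mathbb E_P[fG]=\mathbb E_P[\psi G],\qquad\|f\|_\infty\le Ke^{1/2},\qquad\|f-\psi\|_{L^2(P)}\le Ke^{3/2}.$$

**Proof.** We use successive approximation. Put $\psi_0=\psi$ and $e_j=\|\psi_j\|_{L^4}$. Clipping $\psi_j$ at $\pm e_j^{1/2}$ changes it by at most $e_j^{3/2}$ in $L^2$. Approximate the clipped function in $L^2$ by a continuous function with the same bound, and subtract the mean. This gives $f_j$ with
$$\|f_j\|_\infty\le2e_j^{1/2},\qquad\|f_j-\psi_j\|_{L^2}\le2e_j^{3/2}.$$
If $e_j=0$, take $f_j=0$.

Let $\psi_{j+1}$ be the $L^2$ projection of $\psi_j-f_j$ on the closed subspace $\{a'G:a\in\ell^2\}$. The $L^2$ and $L^4$ norms are equivalent on this subspace. Hence $e_{j+1}\le Ke_j^{3/2}\le e_j/2$ if $e_*$ is small.

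The series $f=\sum_jf_j$ converges uniformly and satisfies the two bounds. Finally, the identities $\mathbb E_P[f_jG]=\mathbb E_P[\psi_jG]-\mathbb E_P[\psi_{j+1}G]$ telescope. ∎

**Lemma A.5.** *Let $P\in\mathcal X$. In (a) and (b), let $\rho$ be below a fixed small constant, with $K\rho^{1/2}<\delta_0-d(P,P_0)$.*

*(a) If $\|b\|\le\rho$, there is $Q\in\mathcal X$ with $\theta_Q=\theta_P$, $\beta(Q)=\beta(P)+b$ and $d(P,Q)\le K\rho^{1/2}$.*

*(b) Suppose $\|b^i\|\le\rho$ and $b^i\to0$ coordinatewise. Along a subsequence, the corresponding $Q_i$ in (a) can be chosen so that $\int\varphi\,dQ_i^n\to\int\varphi\,dP^n$ for every fixed $n$ and bounded measurable $\varphi$.*

*(c) Let $\delta\in\mathbb R^{d_\theta}$ and $v_n\to v$ in $\ell^2(D)$. For large $n$ there are $Q_n\in\mathcal X$ with $Q_n\to P$, $\theta_{Q_n}=\theta_P+\delta/\sqrt n$ and $\beta(Q_n)=\beta(P)+v_n/\sqrt n$, such that under $P$*
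$$\log\frac{dQ_n^n}{dP^n}=n^{-1/2}\sum_{i=1}^ns(Z_i)-\tfrac12\mathbb E_Ps^2+o_p(1),\qquad s=(v-\Gamma\delta)'\Omega^{-1}G_P(\theta_P).$$

**Proof.** (a) Let $G=G_P(\theta_P)$. Apply Lemma A.4 to $\psi=b'\Omega^{-1}G$, and put $dQ=(1+f)\,dP$. Then $m_Q(\theta_P)=m_P(\theta_P)+b$, where $b$ vanishes on $S$.

(b) Let $f_i$ be the functions from (a). Along a subsequence they converge weakly in $L^2(P)$ to some $f_\infty$, and $\mathbb E_P[f_\infty G]=0$. By Mazur's lemma, there are finite convex combinations $\bar f_i$ of these functions that converge to $f_\infty$ in $L^2(P)$. Thus $\mathbb E_P[\bar f_iG]\to0$ in $\ell^2$.

Lemma A.4 gives continuous mean-zero functions $r_i$ with $\mathbb E_P[r_iG]=\mathbb E_P[\bar f_iG]$ and $\|r_i\|_\infty\to0$. Replace $f_i$ by $f_i-\bar f_i+r_i$. This produces the same moments, obeys a bound of the same order, and converges weakly to zero.

The densities $dQ_i^n/dP^n$ are then uniformly bounded, and the claimed convergence holds when $\varphi$ is a product of functions of single observations. Linear combinations of such products are dense in $L^1(P^n)$, which proves the claim.

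(c) Put $\theta_n=\theta_P+\delta/\sqrt n$ and $b_n=m_P(\theta_P)+v_n/\sqrt n-m_P(\theta_n)$. Then $\sqrt n\,b_n\to v-\Gamma\delta$ in $\ell^2$. Apply Lemma A.4 at $\theta_n$ to $\psi_n=b_n'\Omega_P(\theta_n)^{-1}G_P(\theta_n)$, and put $dQ_n=(1+f_n)\,dP$.

The distribution $Q_n$ has the stated parameter and slackness vector. Moreover, $\|f_n\|_\infty\to0$ and $\sqrt nf_n\to s$ in $L^2(P)$. A second-order expansion of $\sum_i\log(1+f_n(Z_i))$ gives the result. ∎

### A.3. Necessity

Let $\mathcal M\subset\ell^2$ be upward closed. Suppose that an estimator satisfies
$$\liminf_nP^n\big(\sqrt n|\hat\tau_n-\tau_P|\le(z+\eta)\sigma_*(P)\big)\ge1-\alpha\quad\text{for all }\eta>0,\ P\in\mathcal P(\mathcal M).\tag{A.2}$$
Probabilities include any independent randomization. For $b\in\mathcal M$, define
$$O(b)=\{(t_\ell b_\ell)_\ell\in\ell^2:t_\ell\ge1\text{ for all }\ell\},\qquad\mathcal X(b)=\{P\in\mathcal X:\beta(P)\in O(b)\}.$$
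The set $\mathcal X(b)$ is closed in $\mathcal X$, so Baire's theorem applies to it. It is contained in $\mathcal P(\mathcal M)$. All its members have the same valid set, so $w_*$ and $\sigma_*$ are continuous on it.

For fixed $n$ and $p$ and a continuous function $a$, the set
$$\{P\in\mathcal X(b):P^n(\sqrt n|\hat\tau_n-\tau_P|\le a(P))\ge p\}\tag{A.3}$$
is closed. Indeed, $P_j\to P$ implies $P_j^n\to P^n$ in total variation, and the events are defined by closed intervals with converging endpoints.

**Lemma A.6.** *Under (A.2), the expansion (3.2) holds on a countable intersection of dense open subsets of $\mathcal X(b)$.*

**Proof.** *Step 1: local uniformity.* Let $\mathcal F_{N,j}$ be the intersection over $n\ge N$ of the sets (A.3), with $a=(z+1/j)\sigma_*$ and $p=1-\alpha-1/j$. For each $j$, these closed sets cover $\mathcal X(b)$. The union of their interiors is therefore dense and open.

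For each $\ell\in\operatorname{supp}b$, the set $\{\beta_\ell(P)/b_\ell>1\}$ is open, and it is dense by Lemma A.5(a). Fix $P$ in the intersection of all these dense open sets.

For $h\in\mathbb R$, put
$$\delta=hV_*c/\sigma_*,\qquad v=h(\Gamma V_*c-\Omega w_*)/\sigma_*.$$
By (2.1), $v$ vanishes on $S\cup A$. For $\ell\in\operatorname{supp}b$, let $v_{n,\ell}=v_\ell$ if $(\beta_\ell(P)+v_\ell/\sqrt n)/b_\ell\ge1$. Set all other coordinates of $v_n$ to zero. Then $v_n\to v$ by dominated convergence.

Lemma A.5(c) gives $Q_n\to P$ in $\mathcal X(b)$ with $\sqrt n(\tau_{Q_n}-\tau_P)=h\sigma_*$. The log likelihood ratio is $h\Delta_n-h^2/2+o_p(1)$, where
$$\Delta_n=-\frac1{\sigma_*\sqrt n}\sum_iw_*'g(Z_i,\theta_P)\to_dN(0,1).$$
Let $R_n=\sqrt n(\hat\tau_n-\tau_P)/\sigma_*$. By the choice of $P$, for each $j$ and all large $n$,
$$Q_n^n(|R_n-h|\le z+2/j)\ge1-\alpha-1/j.$$

Take any subsequence along which $(R_n,\Delta_n)$ converges under $P$ to $(R,\Delta)$, with $R$ in $[-\infty,\infty]$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law under $Q_n$ has density $e^{h\Delta-h^2/2}$ relative to this law. The portmanteau theorem, followed by $j\to\infty$, yields for every $h$
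$$\int\phi(x-h)\Pr(|R-h|\le z\mid\Delta=x)\,dx\ge1-\alpha=\int\phi(x-h)1\{|x-h|\le z\}\,dx.\tag{A.4}$$

*Step 2: uniqueness.* Multiply (A.4) by $e^{-\lambda|h|}$, where $0<\lambda\le1$. Integrate over $h$ and substitute $h=x+u$. This gives $\int\mathbb E[\Psi(x,R-x)\mid\Delta=x]\,dx\le0$, where
$$\Psi(x,y)=\int\phi(u)\big(1\{|u|\le z\}-1\{|u-y|\le z\}\big)e^{-\lambda|x+u|}\,du.$$

Put $\bar y=\min(|y|,1)$. Without the exponential factor, the integral is at least $c_1\bar y^2$ for some $c_1>0$. To see this, note that it vanishes at $y=0$, increases in $|y|$, and has second derivative $2z\phi(z)$ at zero.

Next, $|e^{-\lambda|x+u|}-e^{-\lambda|x|}|\le e^{-\lambda|x|}\lambda|u|e^{|u|}$. The function $\phi(u)|u|e^{|u|}$ is bounded, and the two indicators differ on a set of length at most $(2+4z)\bar y$. Therefore
$$\Psi(x,y)\ge e^{-\lambda|x|}(c_1\bar y^2-K\lambda\bar y)\ge e^{-\lambda|x|}(c_1\bar y^2/2-K\lambda^2).$$
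Since $\int e^{-\lambda|x|}dx=2/\lambda$, we obtain
$$\int e^{-\lambda|x|}\,\mathbb E[\min(|R-x|,1)^2\mid\Delta=x]\,dx\le K\lambda.$$
Letting $\lambda\downarrow0$ shows that $R=\Delta$ almost surely. This holds for every convergent subsequence, so $R_n-\Delta_n\to_p0$. ∎

**Proof of Theorem 3.2.** Theorem 3.1 shows that (d) implies (c), and that (c) implies (a) and (b) with $I_n=\hat\tau_n\pm z\hat\sigma_n/\sqrt n$. Statement (a) implies (A.2). So does (b), on taking $\hat\tau_n$ to be the midpoint of $I_n$, or zero if there is none. It remains to derive (d) from (A.2).

By Lemma A.5(a) at $P_0$, there is $\delta_1>0$ such that $\mathcal X(b)$ is nonempty for every $b$ in $\mathcal M^0=\{b\in\mathcal M:\|b\|\le\delta_1\}$. The set $\mathcal M$ is a cone and is the union of the integer multiples of $\mathcal M^0$. It is therefore enough to split $\mathcal M^0$ into countably many pieces with the property in Definition 2.1.

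*Step 1: construction of the pieces.* Put $p=(1-\alpha)/2$. For $b\in\mathcal M^0$, the sets
$$\mathcal E_N(b)=\{P\in\mathcal X(b):P^n(\sqrt n|\hat\tau_n-\tau_P|\le N)\ge p\text{ for all }n\ge N\}$$
are closed, increase with $N$, and cover $\mathcal X(b)$. By Baire's theorem, there are $P_b\in\mathcal X(b)$ and $N$ such that $1/N<\delta_0-d(P_b,P_0)$ and
$$P\in\mathcal X(b),\quad d(P,P_b)<1/N\quad\Longrightarrow\quad P\in\mathcal E_N(b).\tag{A.5}$$

Let $\rho=\rho(N)\in(0,1)$ be so small that Lemma A.5 applies below and every bound $K\rho^{1/2}$ in Steps 2–4 is less than $1/N$. This is possible because the constants are uniform over $\mathcal X$. It also keeps all the distributions constructed below inside $\mathcal X$.

Choose integers $J$ and $q$ such that
$$\|b_{>J}\|\le\|\beta(P_b)_{>J}\|\le\rho,\qquad|b_j|\ge1/q\ \text{ for all }j\in[J]\cap\operatorname{supp}b.\tag{A.6}$$
Group the vectors $b$ by $(N,J,q)$. Since $\mathcal X$ is separable, each group splits into countably many pieces within which the points $P_b$ are at distance at most $\rho$ from one another.

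Suppose that one piece violates Definition 2.1. After passing to a subsequence, it contains vectors $b^i$ that converge coordinatewise to some $b\in\mathcal M$, with $b_\ell=0$ and all $b^i_\ell$ nonzero and of the same sign. Write $P_i=P_{b^i}$.

*Step 2: a nearby distribution at which moment $\ell$ is used.* Let $a$ be a weak subsequential limit of $\beta(P_i)$ in $\ell^2$. Then $\|a-\beta(P_1)\|\le K\rho$ and $\|a_{>J}\|\le\rho$.

For $j\in\operatorname{supp}b$ we have $a_j/b_j\ge1$. For $j\le J$ outside $\operatorname{supp}b$, (A.6) forces $b_j^i=0$ for large $i$, so $a_j=0$. The restriction of $a$ to $\operatorname{supp}b$ therefore belongs to $O(b)$ and is within $K\rho$ of $\beta(P_1)$. By Lemma A.5(a), $\mathcal X(b)$ has a point within $K\rho^{1/2}$ of $P_1$.

The set $\{w_{*,\ell}\ne0\}$ is open in $\mathcal X(b)$, and it is dense by Assumption 3.1. By Lemma A.6 and Baire's theorem, there is $P\in\mathcal X(b)$ such that $d(P,P_1)\le K\rho^{1/2}$, $w_{*,\ell}(P)\ne0$, and (3.2) holds at $P$.

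*Step 3: a small violation of moment $\ell$.* Let $h$ have the sign of the $b_\ell^i$. Apply Lemma A.5(c) with $\delta=0$ and with $v_n$ equal to $h$ times the $\ell$th unit vector. The covariance between the score and $-w_*'g(Z,\theta_P)$ is $-hw_{*,\ell}$. By (3.2) and Le Cam's third lemma,
$$\sqrt n(\hat\tau_n-\tau_P)\to_dN(-hw_{*,\ell},\sigma_*^2)\quad\text{under }Q_n.$$
Take $|h|$ large, and then fix a large $n\ge N$. The distribution $Q=Q_n$ satisfies $\tau_Q=\tau_P$, $d(Q,P)\le\rho$ and
$$Q^n(\sqrt n|\hat\tau_n-\tau_Q|\le N)<p.\tag{A.7}$$

*Step 4: approximation of $Q$ from $\mathcal X(b^i)$.* Put $y=\beta(Q)$. Define
$$y^i_j=\max(1,y_j/b^i_j)\,b^i_j\ \text{ if }b^i_j\ne0,\qquad y^i_j=0\ \text{ otherwise}.$$
Then $y^i\in O(b^i)$, and $y^i\to y$ coordinatewise, as three cases show.

- If $j\in\operatorname{supp}b$, then $b^i_j\to b_j$ and $y_j/b_j\ge1$.
- If $j=\ell$, then $y_\ell/b^i_\ell\to+\infty$, so $y^i_\ell=y_\ell$ for large $i$.
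- Otherwise, $y_j=0$ and $y^i_j=b^i_j\to0$.

Moreover, $|y^i_j-y_j|\le|y_j|+|b^i_j|$. Thus (A.6) gives $\limsup_i\|y^i-y\|\le\|y_{>J'}\|+\rho$ for every $J'\ge J$, and $\|y^i-y\|\le2\rho$ for large $i$.

Apply Lemma A.5(b) at $Q$ to the vectors $y^i-y$. Along a subsequence, we obtain $\tilde Q_i\in\mathcal X(b^i)$ with $\tau_{\tilde Q_i}=\tau_Q$ and $d(\tilde Q_i,P_i)\le K\rho^{1/2}<1/N$. By (A.5), the event in (A.7) has probability at least $p$ under every $\tilde Q_i^n$. By Lemma A.5(b), these probabilities converge to its probability under $Q^n$. This contradicts (A.7). ∎

### A.4. Patterns

**Proof of Theorem 3.3.** Suppose (i) and (ii) hold. Take the pieces
$$\{b\in\mathcal M_{\mathcal B}:\operatorname{supp}b\in\mathcal K_i,\ |b_\ell|\ge1/q\text{ for all }\ell\in F_i\},\qquad i,q\ge1.$$
Let a sequence from one piece converge to $b\in\mathcal M_{\mathcal B}$. Any subsequential limit $L$ of its supports lies in $\mathcal K_i$ and satisfies $F_i\subset\operatorname{supp}b\subset L$. By (ii), $L=\operatorname{supp}b$. The supports therefore converge to $\operatorname{supp}b$, as Definition 2.1 requires.

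Conversely, let $\mathcal M_1,\mathcal M_2,\dots$ be pieces as in Definition 2.1, and fix $B\in\mathcal B$. The vectors with support exactly $B$ form a countable intersection of dense open subsets of $\ell^2(B)$. By Baire's theorem, for some $i$, those that belong to $\mathcal M_i$ are dense in an open ball of $\ell^2(B)$. We may take its radius $r$ to be rational and its center $a$ to be finitely supported with rational entries. Give $B$ the label $(i,a,r)$.

There are countably many labels. For each, let $\mathcal K$ be the closure of the family with that label, and let $F=\operatorname{supp}a$. Then (i) holds.

Suppose that $F\subset B'\subsetneq L$ with $B'\in\mathcal B$ and $L\in\mathcal K$. Choose sets $B_j\to L$ with this label, and a vector $b$ with support $B'$ and $\|b-a\|<r$. The restriction of $b$ to $B_j$ lies in the corresponding ball of $\ell^2(B_j)$ and converges to $b$. It is within $1/j$ of some $b^j\in\mathcal M_i$ with support $B_j$.

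Thus $b^j\to b\in\mathcal M_{\mathcal B}$. For $\ell\in L\setminus B'$, we have $b_\ell=0$ and $b^j_\ell\ne0$ for large $j$. This contradicts Definition 2.1, so (ii) holds.

Finally, $F_i$ is a tell-tale for every $L\in\mathcal B\cap\mathcal K_i$. If $\mathcal B$ is countable and all its members have tell-tales, take the $\mathcal K_i$ to be singletons. ∎

## Appendix B. Proof for the linear IV model

**Proof of Lemma 4.1.** (a) The moments are linear in $\theta$, with derivative $-X\zeta$. Conditioning on $\zeta$ gives the upper bounds in Assumption 2.1, and Condition 4.1(i) gives identification. With $u=Y-X\theta_P$, every finitely supported unit vector $a$ satisfies
$$\operatorname{Var}(u\,a'\zeta)\ge\mathbb E[\operatorname{Var}(u\mid\zeta)(a'\zeta)^2]\ge C^{-2},\qquad|\mathbb E[u\,a'\zeta]|\le K.$$
The first inequality completes Assumption 2.1, and the second implies $\beta\in\ell^2$.

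(b) Let $P$ and $\ell$ be as in Assumption 3.1. Let $v\neq0$ be the $\ell$th column of $\Omega_{S+A}^{-1}$. Since $\theta$ is scalar, $w_{*,\ell}=\sigma_*^2\,v'\Gamma$. Define the bounded function
$$\psi=\operatorname{sgn}(v'\zeta)\big(\arctan X-\mathbb E_P[\arctan X\mid u,\zeta]\big).$$
It is orthogonal to every integrable function of $(u,\zeta)$. In particular, it is orthogonal to constants, to $G=G_P(\theta_P)$, and to each $(a'G)^2$.

Apply Lemma A.4 to $t\psi$ for small $t>0$, and put $dQ_t=(1+f_t)\,dP$. Then $\|f_t\|_\infty\to0$, $Q_t\in\mathcal P$, $\theta_{Q_t}=\theta_P$ and $\beta(Q_t)=\beta(P)$. The Cauchy–Schwarz inequality gives, in norm,
$$\Omega(Q_t)=\Omega+O(t^{3/2}),\qquad\Gamma(Q_t)=\Gamma-t\,\mathbb E_P[\psi X\zeta]+O(t^{3/2}).$$
Under $Q_t$, the $\ell$th entry of $\Omega_{S+A}^{-1}\Gamma_{S+A}$ therefore equals
$$v'\Gamma-t\,\mathbb E_P\big[|v'\zeta|\operatorname{Cov}_P(X,\arctan X\mid u,\zeta)\big]+O(t^{3/2}).$$
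Under $P$, the variable $X$ has a density given $(u,\zeta)$, so the conditional covariance is positive almost surely. Also $\mathbb E_P(v'\zeta)^2>0$. The displayed entry is thus nonzero for all small $t>0$. ∎

## Appendix C. Proof of the result in Section 5

**Proof of Theorem 5.1.** For each fixed $\ell$, Lemma A.1 gives $\Pr(\ell\in\tilde A)\to1\{\ell\in A\}$. By Lemma A.2, $\tilde w\to_pw_*$ in $\ell^2$, and hence $\tilde\sigma^2\to_p\sigma_*^2$.

The matrix $\dot H'\dot\Omega\dot H$ is within $o_p(1)$ of the leading $k_n\times k_n$ block of $H'\Omega H$. The norms of these blocks increase to $\kappa=\|H'\Omega H\|>0$, so $\dot\kappa\to_p\kappa$.

Clipping coordinates is nonexpansive in $\ell^2$. The left side of (5.1) therefore converges in probability, for each $t$, to
$$\kappa\Big\{t^2+\sum_{\ell\in D}\min(w_{*,\ell}^2,t^2)\Big\}.$$
This function is continuous and increases strictly from zero to infinity. Let $t_*>0$ be the point at which it equals $\epsilon\sigma_*^2$. Monotonicity gives $\hat t\to_pt_*$.

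It follows that $\hat r\to_pr_*$ in $\ell^2$, where $r_*$ is $w_{*,D}$ clipped at $\pm t_*$. Consequently, $\hat w\to_pw_\epsilon=w_*-Hr_*$.

The set $F=\{\ell\in D:|w_{*,\ell}|>t_*/2\}$ is finite and contains only valid and relevant moments. We have $\hat t>3t_*/4$ and $\|\tilde w-w_*\|<t_*/4$ w.p.a.1. On this event, $\hat w$ is supported on $S\cup F$, as is $w_\epsilon$.

The sample means of the moments in $S\cup F$ are $O_p(n^{-1/2})$ at $\theta_P$, and $\Gamma'w_\epsilon=c$. The identity (A.1), on the full sample, therefore gives
$$\sqrt n(\hat\tau_n-\tau_P)=-\sqrt n\,w_\epsilon'\bar g(\theta_P)+o_p(1)\to_dN(0,\sigma_\epsilon^2),\qquad\sigma_\epsilon^2=w_\epsilon'\Omega w_\epsilon.$$
Lemma A.1 gives $\hat\sigma_n^2\to_p\sigma_\epsilon^2$. Finally, by (2.2) and the definition of $t_*$,
$$0\le\sigma_\epsilon^2-\sigma_*^2=r_*'H'\Omega Hr_*\le\kappa\|r_*\|^2\le\epsilon\sigma_*^2.\qquad∎$$

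## References

Andrews, D.W.K., 1999. Consistent moment selection procedures for generalized method of moments estimation. Econometrica 67, 543–563.

Angluin, D., 1980. Inductive inference of formal languages from positive data. Inform. Control 45, 117–135.

Armstrong, T.B., Kolesár, M., 2021. Sensitivity analysis using approximate moment condition models. Quant. Econ. 12, 77–108.

Blum, L., Blum, M., 1975. Toward a mathematical theory of inductive inference. Inform. Control 28, 125–155.

Blyth, C.R., 1951. On minimax statistical decision procedures and their admissibility. Ann. Math. Statist. 22, 22–42.

Boeken, P., Skapinakis, E., Genin, K., Mooij, J.M., 2026. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

Breusch, T., Qian, H., Schmidt, P., Wyhowski, D., 1999. Redundancy of moment conditions. J. Econometrics 91, 89–111.

Caner, M., Han, X., Lee, Y., 2018. Adaptive elastic net GMM estimation with many invalid moment conditions: Simultaneous model and moment selection. J. Bus. Econom. Statist. 36, 24–46.

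Chang, J., Shi, Z., Zhang, J., 2023. Culling the herd of moments with penalized empirical likelihood. J. Bus. Econom. Statist. 41, 791–805.

Cheng, X., Liao, Z., 2015. Select the valid and relevant moments: An information-based LASSO for GMM with many moments. J. Econometrics 186, 443–464.

Cover, T.M., 1973. On determining the irrationality of the mean of a random variable. Ann. Statist. 1, 862–871.

Dembo, A., Peres, Y., 1994. A topological criterion for hypothesis testing. Ann. Statist. 22, 106–117.

Gold, E.M., 1967. Language identification in the limit. Inform. Control 10, 447–474.

Hájek, J., 1972. Local asymptotic minimax and admissibility in estimation. Proc. Sixth Berkeley Symp. Math. Statist. Probab. 1, 175–194.

Hall, A.R., Inoue, A., Jana, K., Shin, C., 2007. Information in generalized method of moments estimation and entropy-based moment selection. J. Econometrics 138, 488–512.

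Jayne, J.E., Rogers, C.A., 1982. First level Borel functions and isomorphisms. J. Math. Pures Appl. 61, 177–205.

Leeb, H., Pötscher, B.M., 2008. Sparse estimators and the oracle property, or the return of Hodges' estimator. J. Econometrics 142, 201–211.

Liao, Z., 2013. Adaptive GMM shrinkage estimation with consistent moment selection. Econometric Theory 29, 857–904.

Newey, W.K., McFadden, D., 1994. Large sample estimation and hypothesis testing. In: Handbook of Econometrics, vol. IV. North-Holland, Amsterdam.

Putter, H., van Zwet, W.R., 1996. Resampling: Consistency of substitution estimators. Ann. Statist. 24, 2297–2318.

Ritov, Y., Bickel, P.J., 1990. Achieving information bounds in non and semiparametric models. Ann. Statist. 18, 925–938.

van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press, Cambridge.

Vovk, V., 2009. Superefficiency from the vantage point of computability. Statist. Sci. 24, 73–86.

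Wainwright, M.J., 2009. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. IEEE Trans. Inform. Theory 55, 5728–5741.
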